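# A short proof of boundary minimaxity for discrete families with a convex zero count probability

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider nonnegative discrete observations that vanish almost surely at $\theta=0$, and the estimation under squared error loss of a continuous, strictly increasing function $\gamma(\theta)$, where $\theta\in[0,m]$. Jafari Jozani and Marchand gave conditions, involving three derivatives of the zero count probability and two thresholds, for the two-point equalizer Bayes rule to be minimax. We derive their theorem from an elementary identity for the risk. The proof needs only that the zero count probability be continuous, nonincreasing and convex in $\gamma(\theta)$, with a finite negative slope at the left endpoint. Under these assumptions their first threshold alone gives a necessary and sufficient condition, and the second can be dropped.

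*Keywords:* Minimax estimation, restricted parameter space, discrete distributions, two-point prior, convexity, zero count probability.

*MSC:* 62C20; 62C10; 62F10; 62F30

## 1 Introduction

When a parameter is confined to a short interval, a minimax estimator is often Bayes with respect to a prior on the two endpoints (see Marchand and Strawderman, 2004, for a review). The candidate is usually easy to write down. The difficulty is to show that its risk is largest at the endpoints.

We consider this question for discrete models indexed by $\theta\in[0,m]$ and degenerate at $\theta=0$, in two equivalent forms:

(A) estimating $\gamma(\theta)$ with loss $L_1(\theta,\delta)=(\delta-\gamma(\theta))^2$;

(B) estimating $\theta$ with loss $L_2(\theta,\delta)=(\gamma(\delta)-\gamma(\theta))^2$.

Two methods are commonly used to locate the maximum of the risk. One shows that the risk is convex on a small enough parameter space (Zinzius, 1981; DasGupta, 1985). The other controls the sign changes of its derivatives (Casella and Strawderman, 1981). For discrete models, a third derivative argument of the second kind was used by Marchand and MacGibbon (2000) for the Binomial, and by Marchand and Parsian (2006) for a general class of families.

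Jafari Jozani and Marchand (2007, Theorem 1) extended that argument to (A) and (B). They assume that the first three derivatives of the zero count probability, as a function of $\gamma(\theta)$, alternate in sign. They then prove minimaxity for $\gamma(m)\le c_0\wedge c_1$. The threshold $c_0$ makes the initial slope of the risk nonpositive, and $c_1$ makes its second derivative monotone. To get a necessary and sufficient condition, one must still verify that $c_0\le c_1$ in each model.

The proof below does not differentiate the risk. Instead, Lemma 1 writes the excess of the risk over its endpoint value as a sum of two terms, whose signs follow from the monotonicity of the chord slopes of a convex function. Third derivatives and $c_1$ never enter, so the result is also stronger. If the zero count probability is continuous, nonincreasing and convex in $\gamma(\theta)$, with finite negative initial slope, then $\gamma(m)\le c_0$ is necessary and sufficient.

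The estimator, its risk formula and the threshold $c_0$ come from Marchand and Parsian (2006) and Jafari Jozani and Marchand (2007), and our lower bound is the usual two-point argument. What we believe to be new is Lemma 1 and the resulting removal of $c_1$ and of the third derivative condition. Section 2 contains the complete proof, which uses no result from those papers. Section 3 gives examples.

## 2 Definitions and main result

Let $\mathbf X=(X_1,\dots,X_n)$ be a discrete random vector with nonnegative components and probability function $p_\theta$, $\theta\in\Theta$. Here $\Theta$ is an interval with left endpoint $0$, and the constraint is $\theta\in[0,m]\subseteq\Theta$ with $m>0$. Put $G(n,\theta)=P_\theta(\mathbf X=\mathbf 0)$ and assume that $G(n,0)=1$. Let $\gamma$ be continuous and strictly increasing, with $\gamma(0)=0$.

These are the conventions of Jafari Jozani and Marchand (2007). They write the event $\{\mathbf X=\mathbf 0\}$ as $\{\sum X_i=0\}$; the identification of the two is implicit in their formula for the Bayes rule. Likewise, continuity of $\gamma$ is implicit in their letting $\gamma(\theta)$ range over $[0,\gamma(m)]$.

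We index risks by $z=\gamma(\theta)$, and write
$$M=\gamma(m),\qquad g(z)=G(n,\gamma^{-1}(z)),\qquad h(z)=\frac{1-g(z)}{z}\quad(z>0).$$

**Definition 1** *Let $\mathcal K_\gamma$ be the class of families $p_\theta$ for which $g$ is continuous, nonincreasing and convex on $\gamma(\Theta)$, with $\lambda:=-g'(0^+)\in(0,\infty)$.*

The chord of $g$ over $[0,z]$ has slope $-h(z)$. Hence, for a family in $\mathcal K_\gamma$,
$$0<h(M)\le h(z)\le h(0^+)=\lambda,\qquad 0<z\le M. \tag{1}$$

With $s=\sqrt{g(M)}$ and $y=Ms/(1+s)$, the estimator under study is
$$\delta^*(\mathbf x)=\begin{cases}y,&\mathbf x=\mathbf 0,\\ M,&\mathbf x\ne\mathbf 0.\end{cases}$$
For $s>0$, it is the posterior mean of $\gamma(\theta)$ under the prior with masses $s/(1+s)$ at $0$ and $1/(1+s)$ at $m$. Its risk under $L_1$ is
$$R(z)=(y-z)^2g(z)+(M-z)^2(1-g(z)). \tag{2}$$
Since $s(M-y)=y$, we have $R(0)=R(M)=y^2$.

To define the threshold, set
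$$T(c)=c-\frac2\lambda\,\nu\big(\sqrt{g(c)}\big),\qquad \nu(t)=\frac{t(1+t)}{1+2t}.$$
As $\nu$ increases on $[0,1]$, the function $T$ is continuous and strictly increasing, with $T(0)<0$. Let $c_0$ be its unique zero, with $c_0=\infty$ if it has none in $\gamma(\Theta)$. Because $\nu(s)=My/(M^2-y^2)$,
$$M\le c_0\iff T(M)\le0\iff (M^2-y^2)\lambda\le 2y. \tag{3}$$

**Lemma 1** *For $0<z\le M$,*
$$\frac Mz\big(R(z)-y^2\big)=(M-z)\big\{(M^2-y^2)h(z)-2y\big\}+z(M-y)^2\big\{h(M)-h(z)\big\}. \tag{4}$$

**Proof.** Substituting $g(z)=1-zh(z)$ in (2) gives
$$\frac{R(z)-y^2}{z}=z-2y+(M-y)(M+y-2z)h(z).$$
At $z=M$ this reads $M-2y=(M-y)^2h(M)$. Now fix $z$, and let $\ell(t)=t-2y+(M-y)(M+y-2t)h(z)$. Then
$$\ell(0)=(M^2-y^2)h(z)-2y,\qquad \ell(M)=(M-y)^2\{h(M)-h(z)\}.$$
Since $\ell$ is affine, $M\ell(z)=(M-z)\ell(0)+z\ell(M)$, which is (4). ∎

**Theorem 1** *Let $p_\theta\in\mathcal K_\gamma$. Then $\delta^*$ is minimax for estimating $\gamma(\theta)$, $\theta\in[0,m]$, under loss $L_1$ if and only if $\gamma(m)\le c_0$. In that case the minimax risk is $y^2$.*

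**Proof.** Suppose that $M\le c_0$. By (1) and (3), both expressions in braces in (4) are nonpositive, so $\max R=y^2$. No estimator $\delta$ does better. If $\delta(\mathbf 0)\ge y$, its risk at $0$ is at least $y^2$. If $\delta(\mathbf 0)<y$, its risk at $M$ is at least $g(M)(M-y)^2=y^2$. (By Jensen's inequality, randomization does not help.)

Suppose that $M>c_0$. By (3), the right side of (4) has a positive limit as $z\downarrow0$. Thus $\rho:=\max R>y^2=R(M)$, and we can choose $\epsilon\in(0,M)$ with $R+\epsilon^2<\rho$ on $[M-\epsilon,M]$. Replace the value $M$ of $\delta^*$ by $M-\epsilon$. The new risk is
$$R(z)+(1-g(z))\{\epsilon^2-2\epsilon(M-z)\}.$$
It equals $y^2$ at $0$, is less than $R(z)$ on $(0,M-\epsilon)$, and is at most $R(z)+\epsilon^2$ on $[M-\epsilon,M]$. Being continuous and everywhere less than $\rho$, it has maximum less than $\rho$. So $\delta^*$ is not minimax. ∎

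We now recover the theorem of Jafari Jozani and Marchand. Their class $\mathcal C_\gamma$ requires $g$ to be three times continuously differentiable, with $g'\le0$, $g''\ge0$, $g'''\le0$ and $g'(0^+)<0$. Their second threshold is
$$c_1=\sup\{z\in\gamma(\Theta):k'\ge0\text{ on }[0,z]\},\qquad k(z)=zg''(z)+2g'(z).$$

**Corollary 1** (Jafari Jozani and Marchand, 2007, Theorem 1) *Let $p_\theta\in\mathcal C_\gamma$, and let the loss be $L_1$.*

*(a) If $\gamma(m)\le c_0\wedge c_1$, then $\delta^*$ is minimax.*

*(b) If $c_0\le c_1$ (equivalently $T(c_1)\ge0$, when $T(c_1)$ is defined), then $\delta^*$ is minimax exactly when $\gamma(m)\le c_0$.*

**Proof.** Since $\mathcal C_\gamma\subseteq\mathcal K_\gamma$, both parts are contained in Theorem 1. The equivalence in parentheses holds because $T$ is strictly increasing. ∎

**Remark 1** Convexity was used only through (1). Suppose merely that $g$ is continuous on $[0,M]$, that $g<1$ on $(0,M]$, and that $\lambda=h(0^+)$ exists in $(0,\infty)$. The same proof shows that $T(M)\le0$ is necessary for $\delta^*$ to be minimax, and is sufficient whenever (1) holds.

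**Remark 2** Truncating an estimator of $\gamma(\theta)$ to $[0,M]$ does not increase its risk. For estimators with values in $[0,M]$, the map $\delta\mapsto\gamma^{-1}(\delta)$ turns $L_1$ risks into $L_2$ risks. So for $p_\theta\in\mathcal K_\gamma$, the estimator $\gamma^{-1}(\delta^*)$ is minimax in problem (B) if and only if $\gamma(m)\le c_0$.

## 3 Applications

The first three examples revisit applications from Jafari Jozani and Marchand (2007), now without any comparison of $c_0$ and $c_1$. The last shows that $c_0\le c_1$ can fail within $\mathcal C_\gamma$.

**Example 1** *(Negative Binomial mean)*
For $n$ independent Negative Binomial observations with known index $\alpha>0$ and mean $\theta$, we have $G(n,\theta)=(1+\theta/\alpha)^{-n\alpha}$. This is decreasing and convex, with slope $-n$ at $0$. By Theorem 1, $\delta^*$ is minimax for $\theta$ if and only if
$$nm\le2\nu\big((1+m/\alpha)^{-n\alpha/2}\big).$$

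**Example 2** *(convex parametric functions)*
Suppose that $G(n,\cdot)$ is continuous, nonincreasing and convex, with finite negative slope at $0$. This holds for independent Bernoulli, Poisson or Negative Binomial observations with mean $\theta$. Let $\gamma$ also be convex, with $\gamma'(0^+)>0$. Then $\gamma^{-1}$ is increasing and concave, so $g$ is convex and $p_\theta\in\mathcal K_\gamma$.

The condition $\gamma(m)\le c_0$ is therefore necessary and sufficient in both (A) and (B). This covers the Negative Binomial variance $\theta+\theta^2/\alpha$, the function $e^{a\theta}-1$ with $a>0$, and, on $[0,1)$, the functions $\theta/(1-\theta)$ and $-\log(1-\theta)$.

**Example 3** *(Binomial variance)*
Take $n\ge4$ independent Bernoulli$(\theta)$ observations, with $\gamma(\theta)=\theta(1-\theta)$ on $[0,\frac12]$ and $0<m\le\frac12$. Writing $q=1-\theta$, we have
$$h(z)=q^{-1}+1+q+\dots+q^{n-2},\qquad\lambda=n.$$
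The condition $T(M)\le0$ becomes
$$nm(1-m)\le2\nu\big((1-m)^{n/2}\big), \tag{5}$$
and it is necessary for minimaxity by Remark 1.

Conversely, since $\nu(t)\le t$, (5) implies $4m(1-m)\le2(1-m)^2$, that is, $m\le\frac13$. For $q\ge\frac23$,
$$\frac{dh}{dq}\ge-q^{-2}+1+2q\ge-\frac94+\frac73>0,$$
so (1) holds. Hence $\delta^*$ is minimax if and only if (5) holds. This replaces the Appendix calculations of Jafari Jozani and Marchand (2007), where $c_0\le c_1$ is obtained for $n\ge5$, and it also covers $n=4$.

**Example 4** *(a family in $\mathcal C_\gamma$ with $c_1<c_0$)*
Let $n=1$, $\Theta=[0,1]$ and $\gamma(\theta)=\theta$, and fix $0<\eta\le\frac18$. Let $X$ be Bernoulli$(\theta)$ with probability $1-\eta$, and Poisson$(\theta/\eta)$ with probability $\eta$. Then
$$g(z)=(1-\eta)(1-z)+\eta e^{-z/\eta},$$
so the family belongs to $\mathcal C_\gamma$, with $\lambda=2-\eta$. From $k'(z)=\eta^{-2}(3\eta-z)e^{-z/\eta}$ we get $c_1=3\eta$.

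On the other hand, $g(\frac38)\ge1-\frac38\lambda>\frac14$ and $\nu(\frac12)=\frac38$. Hence $T(\frac38)<0$, and $c_0>\frac38$. Theorem 1 thus gives minimaxity for every $m\le\frac38$, whereas the range $m\le3\eta$ given by Corollary 1 can be arbitrarily short.

## References

Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean, *Annals of Statistics*, **9**, 870-878.

DasGupta, A. (1985). Bayes minimax estimation in multiparameter families when the parameter space is restricted to a bounded convex set, *Sankhyā: Series A*, **47**, 326-332.

Jafari Jozani, M. and Marchand, É. (2007). Minimax estimation of constrained parametric functions for discrete families of distributions, *Metrika*, **66**, 151-160.

Marchand, É. and MacGibbon, B. (2000). Minimax estimation of a constrained binomial proportion, *Statistics and Decisions*, **18**, 129-167.

Marchand, É. and Parsian, A. (2006). Minimax estimation of a bounded parameter of a discrete distribution, *Statistics & Probability Letters*, **76**, 547-554.

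Marchand, É. and Strawderman, W. E. (2004). Estimation in restricted parameter spaces: A review, *A Festschrift for Herman Rubin*, IMS Lecture Notes-Monograph Series, **45**, pp. 21-44.

Zinzius, E. (1981). Minimaxschätzer für den Mittelwert θ einer normalverteilten Zufallsgröße mit bekannter Varianz bei vorgegebener oberer und unterer Schranke für θ, *Math. Operationsforsch. Statist. Ser. Statist.*, **12**, 551-557.
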